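# Learning the Sign of a Sum in Tandem Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many messages a tandem network needs when the state of the world is the sign of the sum of all private signals, as in Dia's three-player experiment. The signals are i.i.d. with a bounded, symmetric, unimodal density. They have either finite variance (index $\alpha=2$) or tails of order $x^{-\alpha}$ with $0<\alpha<2$. We show that with $n$ agents and $D$-valued messages, the smallest error probability of the last agent is, up to constant factors,
$$\rho(n,D)=\frac{\sqrt{\min(n,D^{\alpha})}}{D}.$$
We then consider myopic agents with one explicit quadratic cost structure, which for $D=3$ offers two guesses and a "don't know". With finite variance, they attain the optimal order for all $n,D\ge2$. With heavy tails, their error is at most a constant times a positive power of $\rho$. Hence these myopic agents learn exactly when a designed network can: when $D/\sqrt n\to\infty$ if $\alpha=2$, and when $D\to\infty$ if $\alpha<2$.

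# 1 Introduction

## 1.1 Motivation

Dia's thesis [Dia09] contains two tandem models. In its theory, signals are independent given the state. Learning then depends on whether likelihood ratios are bounded, and a third message that suffices for a designer can be useless to myopic agents.

Its experiment uses a game of Çelen and Kariv [CK05], in which the state is the sign of the sum of the signals. A footnote observes that these signals are not conditionally independent. The thesis solves this game for three players and leaves longer tandems aside.

We ask what the theory looks like for the game that was played. Here a longer tandem brings no fresh evidence about a fixed state. It spreads the state over more agents, and whatever one of them discards cannot be recovered by her successors.

## 1.2 Problem Statement

Each of $n$ agents sees her own signal and her predecessor's message, and sends one of $D$ messages. We ask:

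- How large must $D$ be for the last agent to learn the sign of the sum?
- Do myopic agents need more messages than designed ones?

## 1.3 Contributions

All results assume a bounded, symmetric, unimodal signal density of index $\alpha\in(0,2]$ (Definition 3). This covers uniform, Gaussian and all symmetric stable signals.

Theorem 1 shows that the optimal error has order $\rho(n,D)$. No fixed number of messages gives learning, even with unbounded signals. With heavy tails, however, a given accuracy requires a number of messages that stays bounded as $n$ grows. For Cauchy signals and $n\ge D$, the optimal error has order $D^{-1/2}$.

Theorems 2 and 3 concern myopic agents with the cost structure of Section 3.2, which depends only on $D$. With finite variance, and in particular with the uniform signals of the experiment, myopia loses only a constant factor. With heavy tails we prove the same learning threshold as for designed networks, but we do not determine the exact order of the myopic error.

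## 1.4 Outline

Section 2 reviews earlier work. Sections 3 and 4 give the model and definitions. Section 5 proves the theorems, and Section 6 concludes. Estimates on signal distributions are proved in Appendix A.

# 2 Background and Prior Work

## 2.1 Decisions with Finite Memory

Cover [Cov69] and Koplowitz [Kop75] show that a fixed number of messages can give learning from conditionally independent signals. Drakopoulos, Ozdaglar and Tsitsiklis [DOT13] treat agents who observe several binary decisions.

For fair $\pm1$ signals, our designed problem is that of computing majority in one pass. Braverman, Garg and Woodruff [BGW20] show that small error requires $n^{\Omega(1)}$ states. Braverman, Garg and Zamir [BGZ21] treat biased coins, and [BGL+24] treats several passes. The finite variance case of Theorem 1 is a continuous relative of these results, and it is our benchmark for Theorem 2. We know of no earlier counterpart of the heavy-tailed case.

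Meka and Zuckerman [MZ13] approximate halfspaces by merging memory states with similar acceptance probabilities. This resembles what myopic agents do.

## 2.2 Social Learning and Aggregation

Çelen and Kariv [CK04] analyze the sum game with binary actions and a payoff linear in the sum. Feigenbaum et al. [FFPS05] show that repeated trading at exact prices aggregates threshold functions, and Ostrovsky [Ost12] gives a general condition for aggregation in markets. Behind such results lies the fact, going back to Chow [Cho61], that a threshold function is determined by its mean and its correlations with single inputs. We use this idea too.

Kearns, Roth and Ryu [KRR25] study agents who pass real-valued predictions along a path on which features recur; see also [Pal26]. In our setting each signal is seen once and messages take finitely many values. The difficulty is to control the accumulated rounding.

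## 2.3 Summary for Tandem Networks

| Signals | Myopic | Designed |
|---|---|---|
| Conditionally independent, bounded, $D=3$ | No [Dia09] | Yes [Kop75] |
| Conditionally independent, unbounded, $D=3$ | Yes [Dia09] | Yes [Cov69] |
| Sum game, $\alpha=2$ | iff $D/\sqrt n\to\infty$ | iff $D/\sqrt n\to\infty$ |
| Sum game, $\alpha<2$ | iff $D\to\infty$ | iff $D\to\infty$ |

*Table 1: Learning in probability. The last two rows are proved here, with myopic costs as in Section 3.2.*

# 3 The Model

## 3.1 The Network

Fix $n,D\ge2$. The signals $X_1,\dots,X_n$ are independent copies of a random variable $X$. Put $S_t=X_1+\dots+X_t$ and $\mathcal F_t=\sigma(X_1,\dots,X_t)$. The state is $H=\operatorname{sgn}S_n$.

Agent $t$ sends $M_t=\gamma_t(X_t,M_{t-1})$, which takes at most $D$ values. We set $M_0=0$. Agents know $n$, their positions, the signal distribution and the earlier rules.

## 3.2 The Decision Problem

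**Definition 1.** The *designed error* $e^*(n,D)$ is the infimum of $P(f(M_n)\ne H)$ over all rules $\gamma_t$ and all $\pm1$-valued functions $f$.

Randomization does not lower this infimum, since one can condition on the random choices.

For myopic agents, put
$$h=\frac2{D-1},\qquad \chi(v)=\operatorname{sgn}(v)\bigl(1-(1-|v|)^4\bigr).$$
The messages are the $D$ numbers $\chi(-1),\chi(-1+h),\dots,\chi(1)$. They are degrees of confidence, spaced more finely near certainty. Every agent has the cost
$$J(M,H)=\tfrac14(M-H)^2 .$$
For $D=2$ this is the usual 0–1 cost. For $D=3$ it is the cost structure of [Dia09], with a "don't know" that costs $1/4$.

**Definition 2.** The tandem is *myopic* if each agent minimizes her own expected cost $\zeta_t=E\,J(M_t,H)$. Equivalently, $M_t$ is a message nearest to $Y_t=E[H\mid M_{t-1},X_t]$. Ties are broken by any fixed rule.

Since $J\ge1/4$ whenever $\operatorname{sgn}M_n\neq H$,
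$$e^*(n,D)\le P(\operatorname{sgn}M_n\ne H)\le4\zeta_n. \tag{1}$$

# 4 Learning: Definitions and Signal Structures

## 4.1 Designed vs. Myopic Learning

Let $D=D_n$ and $n\to\infty$. The designed tandem *learns* if $e^*(n,D_n)\to0$. The myopic tandem *learns* if $\zeta_n\to0$, that is, if $M_n-H\to0$ in probability.

## 4.2 Finite Variance vs. Heavy Tails

**Definition 3.** Suppose $X$ has a bounded symmetric density that is nonincreasing on $(0,\infty)$. It has *index* $2$ if $EX^2<\infty$. It has *index* $\alpha\in(0,2)$ if $x^{\alpha}P(|X|>x)$ is bounded away from $0$ and $\infty$ for $x\ge1$.

We assume throughout that $X$ has an index. The letters $c,C$ denote positive constants that depend only on the distribution of $X$ and may change between lines. We write $\rho=\rho(n,D)$ and note that $1/D\le\rho\le1$.

Put $a_m=m^{1/\alpha}$ and $a=a_n$. Let $g_m$ be the density of $S_m$, and let $G_m(y)=E\operatorname{sgn}(y+S_m)$, so that $G_m'=2g_m$ for $m\ge1$. An observer of the first $t$ signals has the posterior mean
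$$W_t=E[H\mid\mathcal F_t]=G_{n-t}(S_t).$$

**Lemma 1.** *For $m\ge1$ and $x>0$, the following hold.*

(a) *$g_m$ is symmetric and nonincreasing on $(0,\infty)$. One can write $X=VU$, with $V>0$ and $U$ uniform on $[-1,1]$ and independent of $V$.*

(b) *For $p=2$, and for each fixed $p\in(\alpha,2)$, $\;E\min(1,|X|/x)^p\le E\min(1,V/x)^p\le Cx^{-\alpha}$.*

(c) *$P(|S_m|>x)\le Cmx^{-\alpha}$.*

(d) *$g_m\le C/a_m$. For a constant $\kappa\in(0,1)$, $g_m\ge\kappa/a_m$ on $[-\kappa a_m,\kappa a_m]$.*

(e) *If $\alpha=2$, then $G_m'\ge c(1-|G_m|)^{3/2}/a_m$. If also $m\ge2$, then $\sqrt{1-G_m}$ is $(C/a_m)$-Lipschitz.*

The proof is in Appendix A.1.

# 5 Learning With $D$-valued Messages

## 5.1 Learning: The Designed Case

**Theorem 1.** *For signals of index $\alpha\in(0,2]$ and all $n,D\ge2$,*
$$c\,\rho(n,D)\le e^*(n,D)\le C\,\rho(n,D).$$

### 5.1.1 The Upper Bound

The agents ignore small signals and keep a randomly rounded total of the others. Random rounding on a nonuniform grid goes back to Morris [Mor78].

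*Proof.* In this proof we measure signals in units of $a$.

**I. The rule.** Let $\beta=\alpha/4$ and $j_0=\lfloor(D+1)/2\rfloor$. Use as messages the at most $D$ points
$$\pm\bigl((1-j/j_0)^{-1/\beta}-1\bigr),\qquad 0\le j<j_0 .$$
Put $w(y)=C_0(1+|y|)^{1+\beta}/D$, with $C_0$ a large constant. If $y$ lies between two consecutive points, the mean value theorem shows that their distance is at most $w(y)$. If $y$ is outside the range of the grid, then $(1+|y|)^\beta>j_0$, so $w(y)\ge|y|$.

Agent $t$ draws $V_t$ from the conditional law of $V$ given $X=X_t$. She calls her signal *large* if $V_t>1/D$. If it is not large, she copies $M_{t-1}$. Otherwise she rounds $M_{t-1}+X_t$ to one of the two adjacent points at random, preserving its mean. Outside the range she uses the nearest point. The final guess is $f=\operatorname{sgn}M_n$, with $f=1$ if $M_n=0$.

Let $K$ be the number of large signals and $L_t$ their sum up to time $t$. Put $L=L_n$ and $L^*=\max_t|L_t|$. An error requires $|S_n-L|\ge|L|/2$ or $|M_n-L|\ge|L|/2$.

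**II. The rounding error.** If $K\ge1$, then conditionally on all the $X_t$ and $V_t$,
$$P\bigl(|M_n-L|\ge|L|/2\bigr)\le\min\bigl(1,\;K\,w(2L^*)^2/L^2\bigr). \tag{2}$$
This is trivial if $2L^*$ is outside the range. Otherwise, stop $M_t-L_t$ when its absolute value reaches $|L|/2$. Until then, every number being rounded has absolute value at most $2L^*$. The stopped process is therefore a martingale with variance at most $Kw(2L^*)^2/4$, and Chebyshev's inequality gives (2).

**III. Averaging over signals.** Now condition only on $\mathbf V=(V_t)$, so that the signals are independent and uniform. Put $\sigma^2=\sum_tV_t^2$, and let $\sigma_0^2$ be the same sum over the signals that are not large. We claim that
$$P(f\ne H\mid\mathbf V)\le \frac C\sigma\Bigl(\sigma_0+\frac{\sqrt K}{D}(1+\sigma)^{1+\beta}\Bigr). \tag{3}$$
We may assume $\sigma_0\le\sigma/2$.

The maximum of a symmetric log-concave density of variance $v$ lies between $(12v)^{-1/2}$ and $(2v)^{-1/2}$ [Hen80]. So $L$ has density at most $C/\sigma$. Since $S_n-L$ is independent of $L$, the event $|S_n-L|\ge|L|/2$ has probability at most $C\sigma_0/\sigma$.

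Next, for $x\ge2$, the law of $L$ restricted to $\{L^*>x\sigma\}$ has density at most $C/(x^2\sigma)$. There are two cases.

- One large signal carries at least a third of the variance of $L$. Then the partial sums of the other large signals must exceed $x\sigma/2$ in absolute value. This has probability at most $4/x^2$ by Kolmogorov's inequality, and the remaining signal supplies the density bound.
- Otherwise, split the large signals into two groups, each carrying at least a third of the variance. The partial sums of one group must exceed $x\sigma/2$ in absolute value, and the other group supplies the density bound.

Integrate (2) over dyadic ranges of $L^*/\sigma$, using $\int\min(1,s^2/y^2)\,dy=4s$. The result is at most
$$\frac{C\sqrt K}{\sigma}\sum_{j\ge0}4^{-j}w(2^{j+2}\sigma).$$
Since $1+\beta<2$, this proves (3).

**IV. Averaging over $\mathbf V$.** Put $Q=\sigma_0^2+K/D^2=\sum_t\min(V_t,1/D)^2$. Lemma 1(b) gives $EQ\le C\rho^2$. By (3) and Cauchy–Schwarz,
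$$P(f\ne H)\le C\rho\,\bigl(E\sigma^{-2}+E\sigma^{2\beta}\bigr)^{1/2}.$$
We have $P(\sigma>x)\le\sum_tE\min(1,V_t/x)^2\le Cx^{-\alpha}$, so $E\sigma^{2\beta}\le C$.

Finally, split the agents into two halves and write $\sigma^2=\sigma_1^2+\sigma_2^2$ accordingly. Given $\mathbf V$, the sum over half $i$ has density at least $1/(2\sigma_i)$ at zero. Lemma 1(d) thus gives $E\sigma_i^{-1}\le C$. By independence, $E\sigma^{-2}\le E\sigma_1^{-1}E\sigma_2^{-1}\le C$. ∎

### 5.1.2 The Lower Bound

Fix deterministic rules and a final guess $f=f(M_n)$. Put
$$\varepsilon=E|f-H|=2P(f\ne H),\qquad Z_t=E[f\mid\mathcal F_t],\qquad N_t=Z_t-W_t .$$
The martingale $Z_t$ is a function of $M_t$, so it takes at most $D$ values at each time. We show that such a martingale cannot follow $W_t$ closely.

Group the agents into blocks by setting
$$k=\min(\lfloor n/2\rfloor,\lfloor D^\alpha\rfloor),\qquad b=\lfloor n/(2k)\rfloor,\qquad \ell=k^{-1/\alpha}.$$
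Then $n/4\le kb\le n/2$ and $\ell\ge1/D$. *In this subsection, a subscript $i\in\{0,\dots,k\}$ on $S,W,Z,N,\mathcal F$ refers to time $ib$.*

Let $\theta\in(0,1]$ be a small constant, to be chosen. The constants below do not depend on it. Put
$$\eta=\theta/D\le\theta\ell,\qquad\lambda=\eta\sqrt k,\qquad\delta=\varepsilon/\lambda .$$
Since $\lambda\ge c\theta\rho$, it suffices to show $\delta\ge c$.

**Lemma 2.** *Let $\Gamma_i=\{\max_{j\le i}|N_j|\le\lambda\}$ and $B_i=\Gamma_i\cap\{|N_i-N_{i-1}|\le\eta\}$. There are numbers $0\le v_0\le\dots\le v_k\le2\delta\eta^2k$ such that*
$$E[(N_j-N_{j'})^2;\Gamma_j]\le v_j-v_{j'}\qquad(j'<j).$$
*Moreover, $\sum_{i=1}^kP(B_i^c)\le3\delta k$.*

*Proof.* Let $\Psi(x)=x^2$ for $|x|\le\lambda$ and $\Psi(x)=2\lambda|x|-\lambda^2$ otherwise. Put $v_i=E\Psi(N_i)\le2\lambda\varepsilon=2\delta\eta^2k$. The quantity
$$\Psi(N_j)-\Psi(N_{j'})-\Psi'(N_{j'})(N_j-N_{j'})$$
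is nonnegative, has mean $v_j-v_{j'}$, and equals $(N_j-N_{j'})^2$ on $\Gamma_j$. This proves the first claim. The inequalities of Doob and Chebyshev give $P(B_i^c)\le\delta+(v_i-v_{i-1})/\eta^2$, which proves the second. ∎

Put $r=\kappa(n/2)^{1/\alpha}$ and $c_0=\kappa^2$. By Lemma 1(d), $P(|S_i|\le r/2)\ge c_0$ for all $i\le k$.

**Lemma 3.** *Let $j<i\le k$. Given $\mathcal F_j$, the law of $W_i$ restricted to $\{|S_i|\le r\}$ has a density whose supremum and total variation are at most $C\ell^{-1}(i-j)^{-1/\alpha}$.*

*Proof.* At the point $G_{n-ib}(x)$, the density equals
$$g_{(i-j)b}(x-S_j)\cdot\frac{\mathbf 1\{|x|\le r\}}{2g_{n-ib}(x)} .$$
By Lemma 1(a,d), the supremum and variation of the first factor are at most $C/a_{(i-j)b}$. Those of the second are at most $Ca$. A monotone change of variable preserves variation. ∎

*Proof of the lower bound.*

**Case 1: $\alpha<2$.** We freeze $N$ at earlier and earlier times, an idea used for stochastic equations by Fournier and Printems [FP10].

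Fix $i\in(k/2,k]$. Let $A$ be the set of points within $\eta$ of a value of $Z_i$. Its Lebesgue measure is at most $2\theta$. For $j<i$ put
$$p_j=P\bigl(\Gamma_j,\ |S_i|\le r,\ W_i+N_j\in A\bigr).$$
On $B_i$ we have $W_i+N_{i-1}\in A$, so $p_{i-1}\ge c_0-P(B_i^c)$. Since $N_0$ is constant, Lemma 3 gives $p_0\le C\theta$.

Translating a density by $x$ changes it in $L^1$ by at most $|x|$ times its variation. Condition on $\mathcal F_j$ and use $\Gamma_j\subseteq\Gamma_{j'}$. For $j'<j<i$, Lemmas 2 and 3 give
$$p_j-p_{j'}\le C\ell^{-1}(i-j)^{-1/\alpha}(v_j-v_{j'})^{1/2}.$$
Apply this along $i-1,i-2,i-4,\dots,0$, with the convention $v_j=v_0$ for $j<0$:
$$c_0\le P(B_i^c)+C\theta+\frac C\ell\sum_{s\ge0}2^{-s/\alpha}\bigl(v_{i-2^s}-v_{i-2^{s+1}}\bigr)^{1/2}.$$
For each $s$, we have $\sum_{i\le k}(v_{i-2^s}-v_{i-2^{s+1}})\le2^sv_k$. Averaging over $i\in(k/2,k]$ and using Cauchy–Schwarz gives
$$c_0\le6\delta+C\theta+C\,\frac\eta\ell\sqrt\delta\,\sum_{s\ge0}2^{s(1/2-1/\alpha)} .$$
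The series converges because $\alpha<2$. Choosing $\theta$ with $C\theta\le c_0/2$ gives $\delta\ge c$.

**Case 2: $\alpha=2$.** The series now diverges. Instead we compare two independent copies of $Z$, by a discrete form of Tanaka's formula. Suppose $\delta\le c_0^2/12$.

The event $E_i=\{|S_i-S_{i-1}|\le\kappa\sqrt b/2\}$ is independent of $\mathcal F_{i-1}$ and has probability at least $c_0$. On it, $|W_i-W_{i-1}|\le C\ell$, because $G_{n-ib}$ is $(C/a)$-Lipschitz and $E|S_i-S_{i-1}|\le C\sqrt b$. Put
$$O_i=\{|S_{i-1}|\le r/2\}\cap\{P(B_i^c\mid\mathcal F_{i-1})\le c_0/2\}.$$
By Lemma 2 and Markov's inequality, $P(O_i)$ averages at least $c_0/2$ over $1\le i\le k$.

Condition on $\mathcal F_{i-1}$, at a point of $O_i$. The event $E_i\cap B_i$ has probability at least $c_0/2$. On it, $|S_i|\le r$, and $Z_i-Z_{i-1}$ is within $\eta$ of $W_i-W_{i-1}$. By Lemma 3, the latter has density at most $C/\ell$ on this event. For small $\theta$, two facts follow.

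1. With probability at least $c_0/4$, $|Z_i-Z_{i-1}|\ge c\ell$. Hence $E[|Z_i-Z_{i-1}|\mid\mathcal F_{i-1}]\ge c_1\ell$ for a constant $c_1$.
2. Each value of $Z_i$ accounts for probability at most $C\eta/\ell$ of the event. Hence at least $c\ell/\eta$ values of $Z_i$ lie within $C\ell$ of $Z_{i-1}$.

Cut the line into intervals of length $c_1\ell/4$. By fact 2 and double counting, the values of $Z_{i-1}$ on $O_i$ occupy at most $CD\eta/\ell=C\theta/\ell$ intervals. Let $Z'$ be an independent copy of $Z$. Cauchy–Schwarz gives
$$P\bigl(O_i,\ |Z_{i-1}-Z'_{i-1}|\le c_1\ell/4\bigr)\ge c\,P(O_i)^2\ell/\theta .$$

The process $|Z_i-Z_i'|$ is a submartingale. On the event just displayed, Jensen's inequality and fact 1 show that its next value has conditional mean at least $c_1\ell-|Z_{i-1}-Z'_{i-1}|$. Its conditional expected increase there is thus at least $c_1\ell/2$. Therefore
$$2\ge E|Z_k-Z_k'|\ge \frac{c\ell^2}\theta\sum_{i=1}^kP(O_i)^2\ge \frac c\theta ,$$
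since $k\ell^2=1$. This is false for small $\theta$, so $\delta>c_0^2/12$. ∎

## 5.2 Learning: The Myopic Case

Put $\mu_t=E[H\mid M_t]=E[Y_t\mid M_t]$, with $\mu_0=0$. The *rounding error* $r_t=Y_t-\mu_t$ is the part of agent $t$'s belief that her message fails to convey. It satisfies $E[r_t\mid M_t]=0$.

Both $Y_t$ and $\mu_t$ lie in the interval of points for which $M_t$ is a nearest message. Put $u_t=1-|\mu_t|$. Since $\chi'=4(1-|\chi|)^{3/4}$, consecutive messages are at most $4h$ apart, and
$$|r_t|\le 8h\,(u_t^{1/4}+2h)^3\le Ch\,(u_t^{3/4}+h^3). \tag{4}$$
Any conditional mean $Y$ of $H$ satisfies $E(H-Y)^2=1-EY^2=E|H-Y|$. Hence
$$4\zeta_t\le E|H-Y_t|+4h^2,\qquad 4\zeta_t\le E|H-\mu_t|+4h^2. \tag{5}$$

### 5.2.1 Finite Variance

**Theorem 2.** *For signals of index $2$ and the costs of Section 3.2, the myopic tandem satisfies, for all $n,D\ge2$,*
$$c\min(1,\sqrt n/D)\le\zeta_n\le C\min(1,\sqrt n/D).$$

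*Proof.* The lower bound follows from (1) and Theorem 1. For the upper bound we may assume $n\le D^2$, so that $nh^2\le16\rho^2$.

We track the covariance between the sum and the state that a message leaves unexplained (I). We bound its growth at most messages by convexity (II), and show that the remaining messages are rare (III). The last two agents are treated separately (IV).

**I. The unexplained covariance.** Put
$$\hat S_t=E[S_t\mid M_t],\qquad q_t=\hat S_{t-1}+X_t-\hat S_t,\qquad\Lambda_t=E\operatorname{Cov}(S_t,W_t\mid M_t).$$
The conditional covariance is nonnegative, since $W_t$ is a nondecreasing function of $S_t$. We have $E[q_t\mid M_t]=0$, and so $E\hat S_t^2=E\hat S_{t-1}^2+EX^2-Eq_t^2$. Thus
$$\textstyle\sum_tEq_t^2\le Ca^2. \tag{6}$$
Next,
$$E[S_tW_t]=E[S_{t-1}W_{t-1}]+E[X_tH],$$
$$E[\hat S_t\mu_t]+E[q_tr_t]=E[(\hat S_{t-1}+X_t)Y_t]=E[\hat S_{t-1}\mu_{t-1}]+E[X_tH].$$
Subtracting gives
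$$\Lambda_t=\Lambda_{t-1}+E[q_tr_t],\qquad E[S_t(W_t-Y_t)]=\Lambda_{t-1}. \tag{7}$$

For $t<n$, let $\Phi_t(y)=E|y+S_{n-t}|$. It is convex, with derivative $G_{n-t}$. Define
$$I_t(y,q)=\Phi_t(y+q)-\Phi_t(y)-qG_{n-t}(y)\ge0 .$$
Since $E\Phi_t(y+X)=\Phi_{t-1}(y)$, we have $EI_t(\hat S_t,q_t)=E\Phi_{t-1}(\hat S_{t-1})-E\Phi_t(\hat S_t)$. Also $\Phi_0(0)=E\Phi_t(S_t)$. Summing and using convexity,
$$\sum_{s\le t}EI_s(\hat S_s,q_s)=E[\Phi_t(S_t)-\Phi_t(\hat S_t)]\le E[(S_t-\hat S_t)W_t]=\Lambda_t. \tag{8}$$

**II. Regular messages.** Fix $t<n$ and write $G=G_{n-t}$. By (4), there is a constant $K\ge1$ such that $u_t\ge Kh^4$ implies $|r_t|\le Chu_t^{3/4}\le u_t/16$. We claim that if
$$u_t\ge Kh^4\quad\text{and}\quad1-|G(y)|\ge u_t/4, \tag{9}$$
then for every real $q$,
$$qr_t\le\tfrac12I_t(y,q)+Cah^2. \tag{10}$$
Indeed, the concave function $q\mapsto2qr_t-I_t(y,q)$ is largest at the point $q^*$ where $G(y+q^*)=G(y)+2r_t$. This point exists, and $1-|G|\ge u_t/8$ between $y$ and $y+q^*$. Lemma 1(e) gives $|q^*|\le Ca|r_t|u_t^{-3/2}$. The maximum is therefore at most $2q^*r_t\le Cah^2$.

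Call $M_t$ *regular* if (9) holds with $y=\hat S_t$.

**III. Irregular messages.** Let $t\le n-2$, and suppose that $1-|G(\hat S_t)|<u_t/4$. We treat $\hat S_t\ge0$; the other sign is symmetric. Put $A=1-G(S_t)$ and $A_0=1-G(\hat S_t)$. Then $E[A\mid M_t]=1-\mu_t\ge u_t>4A_0$.

By Lemma 1(e), the inequality $|A-A_0|\ge|\sqrt A-\sqrt{A_0}|^2$, and the inequalities of Jensen and Minkowski,
$$\begin{aligned}\operatorname{Cov}(S_t,W_t\mid M_t)&=E\bigl[|S_t-\hat S_t|\,|A-A_0|\bigm|M_t\bigr]\\&\ge ca_{n-t}\,E\bigl[|\sqrt A-\sqrt{A_0}|^3\bigm|M_t\bigr]\\&\ge ca_{n-t}\bigl(\sqrt{1-\mu_t}-\sqrt{A_0}\bigr)^3\ \ge\ ca_{n-t}\,u_t^{3/2}.\end{aligned}$$
Every other irregular message has $u_t<Kh^4$. Hence (4) gives
$$E[r_t^2;\ M_t\text{ irregular}]\le Ch^8+Ch^2\Lambda_t/a_{n-t}. \tag{11}$$

Let $\Lambda^*=\max_{t\le n-2}\Lambda_t$. Sum (7) up to a time $t\le n-2$. At regular messages use (10) and (8). At irregular ones use Cauchy–Schwarz, (6) and (11). Since $\sum_{m\le n}1/a_m\le2n/a$,
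$$\Lambda_t\le\tfrac12\Lambda_t+Canh^2+Ca\bigl(nh^8+nh^2\Lambda^*/a\bigr)^{1/2}.$$
It follows that $\Lambda^*/a\le C\rho^2+C\rho\sqrt{\Lambda^*/a}$, and so $\Lambda^*\le Ca\rho^2$.

**IV. The last two agents.** Let $t=n-1$, and note that $E[q_tr_t]=E[S_tr_t]$. Messages with $u_t<Kh^4$ contribute at most $Cah^4$.

At any other message choose $y$ with $G(y)=\mu_t$, so that (9) holds. Replacing $S_t$ by $S_t-y$ does not change the contribution, since $E[r_t\mid M_t]=0$. Apply (10) with $q=S_t-y$. By convexity $I_t(y,S_t-y)\le(S_t-y)(W_t-\mu_t)$, whose conditional mean is $\operatorname{Cov}(S_t,W_t\mid M_t)$. Thus
$$\Lambda_{n-1}\le\Lambda_{n-2}+\tfrac12\Lambda_{n-1}+Cah^2,$$
and $\Lambda_{n-1}\le Ca\rho^2$.

Finally, $W_n=H$ and $S_n(H-Y_n)=|S_n|\,|H-Y_n|$. By (7) and Lemma 1(d),
$$E|H-Y_n|\le2P(|S_n|\le a\rho)+\frac{\Lambda_{n-1}}{a\rho}\le C\rho .$$
Now (5) completes the proof. ∎

### 5.2.2 Heavy Tails

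**Theorem 3.** *For signals of index $\alpha<2$ and the costs of Section 3.2, there is $\gamma>0$, depending only on the signal distribution, such that for all $n,D\ge2$,*
$$c\,\rho(n,D)\le\zeta_n\le C\rho(n,D)^{\gamma}.$$
*For $1\le\alpha<2$ one can take $\gamma=1/6$.*

Put $R_t=r_1+\dots+r_t$ and $\Delta_t=Y_t-\mu_{t-1}$. Independence of the signals gives
$$\Delta_t=E[W_t-W_{t-1}\mid M_{t-1},X_t],\qquad E[\Delta_t\mid\mathcal F_{t-1}]=0,\qquad\mu_t+R_t=\sum_{s\le t}\Delta_s. \tag{12}$$
We first show that the accumulated rounding error is small, however long the tandem is.

**Lemma 4.** *If $\alpha<2$, then $ER_t^2\le C\rho$ for all $t\le n$.*

*Proof.* For $t>s$, $r_t$ is a function of $M_s$ and later signals. Since $E[r_s\mid M_s]=0$, the rounding errors are orthogonal. It suffices to bound $\sum_{t\le n}Er_t^2$. This is at most $Cnh^2$, which settles the case $n\le D^\alpha$.

Let $d(y)\le4h^2$ be the squared distance from $y\in[-1,1]$ to the nearest message. As $M_t$ is nearest to both $Y_t$ and $\mu_t$, we have $Er_t^2=Ed(Y_t)-Ed(\mu_t)$. Hence
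$$\sum_{t\le n}Er_t^2\le8h^2+\sum_{t<n}E\bigl[d(\mu_{t-1}+\Delta_t)-d(\mu_{t-1})\bigr].$$
Put $p=1+\alpha/2$. If $x$ is a message nearest to $\mu$, then
$$d(\mu+\Delta)-d(\mu)-2(\mu-x)\Delta\le\min(\Delta^2,8h|\Delta|)\le Ch^{2-p}|\Delta|^p .$$
The linear term has mean zero by (12). It remains to bound $\sum_{t<n}E|\Delta_t|^p$.

Let $m=n-t$ and $F=G_m(S_{t-1}+X_t)-G_m(S_{t-1})$. Then $W_t-W_{t-1}=F-E[F\mid\mathcal F_{t-1}]$, so $E|\Delta_t|^p\le2^pE|F|^p$. Lemma 1(d) gives $|F|\le C\min(1,|X_t|/a_m)$. Given $X_t$, the variable $F$ has constant sign, and so
$$E[|F|\mid X_t]=|G_{n-1}(X_t)|\le C\min(1,|X_t|/a).$$
Hölder's inequality and Lemma 1(b) yield $E|F|^p\le Cm^{-1+1/p}n^{-1/p}$. The sum of these bounds over $1\le m<n$ is at most $C$. Thus $\sum_tEr_t^2\le CD^{\alpha/2-1}$, which equals $C\rho$ when $n\ge D^\alpha$. ∎

Write $\psi_m(s,x)=G_m(s+x)-G_{m+1}(s)$, so that $W_t-W_{t-1}=\psi_{n-t}(S_{t-1},X_t)$.

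**Lemma 5.** *If $\alpha<1$, then for all $m\ge0$ and all real $s,s'$,*
$$E|\psi_m(s,X)-\psi_m(s',X)|\le\frac C{m+1}\,|G_{m+1}(s)-G_{m+1}(s')| .$$

The proof is in Appendix A.2.

*Proof of Theorem 3.* The lower bound again follows from (1) and Theorem 1.

**Case 1: $1\le\alpha<2$.** For $K\ge1$, let $\tau(x)$ be $x/a$ clipped to $[-K,K]$, and put $T=\sum_t\tau(X_t)$. Lemma 1(b) gives $ET^2\le CK^{2-\alpha}$.

By (12), $E[\tau(X_t)\Delta_s]$ vanishes for $s\ne t$ and equals $E[\tau(X_t)H]$ for $s=t$. Therefore
$$E\bigl[TH\,|H-\mu_n|\bigr]=E[T(H-\mu_n)]=E[TR_n]\le CK^{1-\alpha/2}\rho^{1/2}.$$

The product $TH$ can be negative only if $HX_t>Ka$ for some $t$. In that case $TH\ge K-|T-\tau(X_t)|$. Using $(|y|-K)^+\le y^2/K$ and independence,
$$E(TH)^-\le nP(|X|>Ka)\,ET^2/K\le CK^{1-2\alpha}.$$
Outside an event of probability at most $CK^{-\alpha}$, we have $TH=|S_n|/a$. So $P(TH\le x)\le Cx+CK^{-\alpha}$ for $x>0$. Combining these bounds,
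$$E|H-\mu_n|\le C\Bigl(x+K^{-\alpha}+\frac{K^{1-\alpha/2}\rho^{1/2}+K^{1-2\alpha}}x\Bigr).$$
Take $K=\rho^{-1/(3\alpha)}$ and $x=K^{1/2-\alpha}$. The right side is at most $C\rho^{(2\alpha-1)/(6\alpha)}\le C\rho^{1/6}$. Apply (5).

**Case 2: $\alpha<1$.** Put $\omega_t=E|W_t-\mu_t|$. Let $S'$ be a copy of $S_{t-1}$ that is conditionally independent of the signals given $M_{t-1}$. By (12),
$$\Delta_t=E[\psi_{n-t}(S',X_t)\mid\mathcal F_t].$$
Also $E|G_{n-t+1}(S_{t-1})-G_{n-t+1}(S')|\le2\omega_{t-1}$. Jensen's inequality and Lemma 5 give, for a constant $C_1$,
$$E|W_t-W_{t-1}-\Delta_t|\le \frac{C_1\,\omega_{t-1}}{n-t+1}.$$
By (12) and Lemma 4,
$$\omega_t\le C\rho^{1/2}+\sum_{s\le t}\frac{C_1\,\omega_{s-1}}{n-s+1}.$$
The discrete Gronwall inequality gives $\omega_t\le C\rho^{1/2}\bigl(n/(n-t+1)\bigr)^{C_1}$.

Let $0<x\le1/2$ and $t=n-\lfloor xn\rfloor$. By Lemma 1(d), and Lemma 1(b) with $p=1$,
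$$E|H-W_t|\le4P(|S_t|\le|S_n-S_t|)\le C(n-t)\,E\min(1,|X|/a)\le Cx .$$
Each agent may copy her predecessor, so $\zeta_n\le\zeta_t$, as in [Dia09, Lemma 2]. By (5),
$$\zeta_n\le C\bigl(x+\rho^{1/2}x^{-C_1}+h^2\bigr).$$
Take $x=\frac12\rho^{1/(2C_1+2)}$. ∎

**Corollary 1.** *For signals of index $\alpha$ and the costs of Section 3.2, the myopic tandem learns if and only if the designed tandem does. The condition is $D_n/\sqrt n\to\infty$ if $\alpha=2$, and $D_n\to\infty$ if $\alpha<2$.*

*Proof.* By Theorems 1–3, each kind of learning is equivalent to $\rho(n,D_n)\to0$. ∎

# 6 Conclusion

## 6.1 Research Summary

In the conditionally independent model of [Dia09], three messages separate designed agents from myopic ones. In the sum game, for our signals and costs, there is no such separation. The threshold for learning is set by the tail index. With finite variance, agents who simply report their confidence come within a constant factor of the best design.

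## 6.2 Areas for Future Research

We do not know whether myopic agents attain the optimal order when $\alpha<2$. We have also not characterized the cost structures for which they learn, nor treated asymmetric signals.

# Appendix A: Distribution Estimates

## A.1 Proof of Lemma 1

(a) Convolutions of symmetric unimodal laws are symmetric unimodal (Wintner), and every symmetric unimodal law is a scale mixture of uniform laws (Khinchine). See [DJ88].

(b) We have $|X|\le V$. If $\alpha=2$, use $EV^2=3EX^2$. Otherwise $P(V>y)\le2P(|X|>y/2)\le Cy^{-\alpha}$. Insert this into $E\min(1,V/x)^p=\int_0^1pu^{p-1}P(V>ux)\,du$.

(c) Truncation, symmetry and Chebyshev's inequality give $P(|S_m|>x)\le mE\min(1,|X|/x)^2$.

(d) The characteristic function $\varphi$ of $X$ satisfies
$$|\varphi(\xi)|\le E\left|\frac{\sin\xi V}{\xi V}\right|\le1-cE\min(1,\xi^2V^2)\le1-c\min(1,|\xi|^\alpha).$$
It lies in $L^2$, because $g_1$ is bounded. For $m\ge2$, Fourier inversion gives
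$$g_m\le\int_{-1}^1e^{-cm|\xi|^\alpha}d\xi+(1-c)^{m-2}\|\varphi\|_2^2\le C/a_m .$$
By (c), there is a constant $K$ with $P(|S_m|\le Ka_m)\ge1/2$. Monotonicity then gives $1/2\le2C\kappa+2Ka_mg_m(\kappa a_m)$. Take $\kappa$ small.

(e) Let $u=1-|G_m(y)|=P(|S_m|>|y|)$, and suppose $u>0$. By (c), $P(|S_m|>Ca_m/\sqrt u)\le u/2$. Monotonicity gives $u/2\le2g_m(y)\,Ca_m/\sqrt u$, which is the first claim.

For $m\ge2$, split $S_m$ into independent halves $S'$ and $S''$. Choose $z$ with $P(S'>z)=P(S''>y-z)$, and call this probability $\pi$. Splitting the convolution at $z$ gives $g_m(y)\le C\pi/a_m$. Also $1-G_m(y)=2P(S_m>y)\ge2\pi^2$. Thus $G_m'\le C\sqrt{1-G_m}/a_m$, which gives the second claim. ∎

## A.2 Proof of Lemma 5

Since $G_m$ is monotone, the inequality always holds with $2$ in place of $C/(m+1)$. So assume $m\ge2$.

We first show that for every $j\ge1$, the density $g_j$ is within constant factors of
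$$\bar g_j(y)=a_j^{-1}(1+|y|/a_j)^{-1-\alpha}.$$
The upper bound follows from Lemma 1(c,d), since $|y|g_j(y)\le P(|S_j|>|y|/2)$. For $y\ge a_j$, Lévy's inequality gives
$$P(|S_j|>y)\ge\tfrac12P\bigl(\max_{t\le j}|X_t|>y\bigr)\ge cjy^{-\alpha}.$$
By Lemma 1(c), at least half of this lower bound comes from $y<|S_j|\le Ky$, for a large constant $K$. Monotonicity gives $g_j\ge c\bar g_j$, first for $|y|\ge a_j$ and then everywhere.

Now let $i=\lfloor m/2\rfloor$, $j=m-i$ and $|x|\le a_m$. We have
$$|g_m(y+x)-g_m(y)|\le\int|g_i(z+x)-g_i(z)|\,g_j(y-z)\,dz .$$
If $|y|\le4a_m$, bound this by $2|x|g_i(0)g_j(0)$. Otherwise split the integral at $|z|=|y|/2$, obtaining the bound
$$2|x|\bigl(g_i(0)g_j(y/2)+g_i(y/4)g_j(0)\bigr).$$
In both cases it is at most $C(|x|/a_m)\,\bar g_m(y)$.

For $|x|>a_m$ we have $g_1(x)\le Cg_m(x)/m$. Together with Lemma 1(b) for $p=1$, these estimates give
$$E|g_m(y+X)-g_m(y)|\le\frac Cm\bigl(\bar g_m(y)+g_{2m}(y)\bigr)\le\frac Cm\,g_{m+1}(y).$$
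Since $g_{m+1}(y)=Eg_m(y+X)$, replacing $g_m(y)$ by $g_{m+1}(y)$ on the left at most doubles the bound. Integrate over $y$ between $s$ and $s'$. ∎

# References

[BGL+24] M. Braverman, S. Garg, Q. Li, S. Wang, D. Woodruff, J. Zhang. A new information complexity measure for multi-pass streaming with applications. arXiv:2403.20283.

[BGW20] M. Braverman, S. Garg, D. Woodruff. The coin problem with applications to data streams. FOCS, 2020.

[BGZ21] M. Braverman, S. Garg, O. Zamir. Tight space complexity of the coin problem. FOCS, 2021.

[Cho61] C. K. Chow. On the characterization of threshold functions. Symposium on Switching Circuit Theory and Logical Design, 1961.

[CK04] B. Çelen, S. Kariv. Observational learning under imperfect information. *Games and Economic Behavior* 47, 2004.

[CK05] B. Çelen, S. Kariv. An experimental test of observational learning under imperfect information. *Economic Theory* 26, 2005.

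[Cov69] T. Cover. Hypothesis testing with finite statistics. *Annals of Mathematical Statistics* 40, 1969.

[Dia09] M. Dia. *On Decision Making in Tandem Networks*. Master's thesis, MIT, 2009.

[DJ88] S. Dharmadhikari, K. Joag-Dev. *Unimodality, Convexity, and Applications*. Academic Press, 1988.

[DOT13] K. Drakopoulos, A. Ozdaglar, J. Tsitsiklis. On learning with finite memory. *IEEE Transactions on Information Theory* 59, 2013.

[FFPS05] J. Feigenbaum, L. Fortnow, D. Pennock, R. Sami. Computation in a distributed information market. *Theoretical Computer Science* 343, 2005.

[FP10] N. Fournier, J. Printems. Absolute continuity for some one-dimensional processes. *Bernoulli* 16, 2010.

[Hen80] D. Hensley. Slicing convex bodies: bounds for slice area in terms of the body's covariance. *Proceedings of the AMS* 79, 1980.

[Kop75] J. Koplowitz. Necessary and sufficient memory size for m-hypothesis testing. *IEEE Transactions on Information Theory* 21, 1975.

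[KRR25] M. Kearns, A. Roth, E. Ryu. Networked information aggregation via machine learning. arXiv:2507.09683.

[Mor78] R. Morris. Counting large numbers of events in small registers. *Communications of the ACM* 21, 1978.

[MZ13] R. Meka, D. Zuckerman. Pseudorandom generators for polynomial threshold functions. *SIAM Journal on Computing* 42, 2013.

[Ost12] M. Ostrovsky. Information aggregation in dynamic markets with strategic traders. *Econometrica* 80, 2012.

[Pal26] A. Pal. Optimal lower bounds for networked information aggregation. arXiv:2608.15472.
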